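# Stabilizability of Stochastic Jump Linear Systems over Sets of Distributions: Universality and ∃∀ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mode distributions of a stochastic jump linear system can be mean-square stabilized, when the modes are i.i.d. and the controller is a static, mode-independent linear state feedback. If the gain may be tuned to the distribution, we obtain a complete description. For any number $k\ge2$ of modes, and with no bound on the numbers of states and inputs, the sets that occur are exactly the relatively open semialgebraic subsets of the probability simplex. If one gain must serve a whole $\ell_1$-ambiguity set, then deciding its existence is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy. This holds for every fixed positive rational radius, with the numbers of modes and states part of the input. Hardness persists for single-input systems that are stabilizable at every individual distribution. Hence no linear or bilinear matrix inequality that can be constructed in polynomial time is an exact test, unless $\exists\forall\mathbb R=\exists\mathbb R$.

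## I. Introduction

### A. Background and motivation

When the mode distribution of a jump linear system is estimated from data, a controller has to work for a set of plausible distributions. Schuurmans, Sopasakis and Patrinos [1] take this set to be an $\ell_1$-ball around the empirical estimate. They call the system *linearly distributionally robustly stabilizable* (LDRS) if one gain is mean-square stabilizing throughout the ball, and they give a linear matrix inequality (LMI) that is sufficient for this property. They also introduce the *distributional stability region* of a closed loop, and observe that it is hard to analyze outside special cases.

This suggests a question about the plant itself: **which sets of distributions can be stabilized?** If the gain may depend on the distribution, the answer is the union of all the stability regions, which we call the *stabilizability region*. It is the limit of what any amount of data can achieve. If the gain is shared, the question is how LDRS can be recognized exactly.

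In familiar models the stabilizability region is given by a threshold, as in the uncertainty threshold principle [2] or the critical loss probability of a channel [3]. We know of no description of the regions that occur in general.

On the computational side, NP-hardness is known for robust stability analysis [4], for feedback design with bounded gains [5], and for stability of jump systems with time-varying polytopic transition probabilities [6]. It has recently been proved for unconstrained static output feedback [7]–[10]. The design problems in this list lie in $\exists\mathbb R$, since a gain and Lyapunov matrices certify a positive answer.

Completeness for the next class, $\exists\forall\mathbb R$ [11], is known for the escape of linear dynamics from a compact semialgebraic set [11], [12]. Closest to our work, it is also known for policy synthesis in robust Markov decision processes with static uncertainty [13]. Related results at the first level concern parametric Markov models [14], [15]. Those problems provide polynomial constraints or state-by-state decisions with which to encode a formula. In the model of [1], the ambiguity set is a ball and the gain is an unconstrained matrix acting on the entire state.

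### B. Main contributions

Firstly, we show that the stabilizability regions of systems with $k\ge2$ modes and arbitrarily many states and inputs are exactly the relatively open semialgebraic subsets of the simplex (Theorem 1). They include shapes that no fixed closed loop can have.

Secondly, we show that deciding LDRS is $\exists\forall\mathbb R$-complete for every fixed rational radius in $(0,2]$, when the numbers of modes and states are part of the input (Theorem 2). Hardness holds with one input, even when the stabilizability region is the whole simplex. The difficulty therefore lies in sharing the gain.

### C. Notation

We write $\Delta_k$ for the probability simplex, $\mathbf e_i$ for the unit vectors, $\mathbb S^n$ for the symmetric matrices with the Frobenius norm, and $\rho$ for the spectral radius. The dimension of $x$ is $n_x$. We put $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$. Vector inequalities are componentwise. A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities.

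The class $\exists\forall\mathbb R$ consists of the problems with a polynomial-time many-one reduction to the truth of sentences $\exists\xi\,\forall y:\varphi(\xi,y)$. Here $\xi,y$ are real vectors and $\varphi$ is a Boolean combination of integer polynomial inequalities. Omitting $y$ gives $\exists\mathbb R$.

## II. Problem statement

### A. Stability and stabilizability regions

Consider the system

$$x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,\tag{1}$$

where the modes $w_t\in\{1,\dots,k\}$ are i.i.d. with law $p\in\Delta_k$. Under $u_t=Kx_t$, the second moment of the state evolves by

$$\mathcal L_{p,K}(X)=\sum_{i=1}^k p_i(A_i+B_iK)X(A_i+B_iK)^\top,\qquad X\in\mathbb S^{n_x}.$$

The closed loop is *mean-square stable* (MSS) if $\mathbb E\|x_t\|^2\to0$ for all $x_0$. The matrices $x_0x_0^\top$ span $\mathbb S^{n_x}$, so this is equivalent to $\rho(\mathcal L_{p,K})<1$. It is also equivalent to $\mathcal L_{p,K}(X)\prec X$ for some $X\succ0$ [16, Ch. 3].

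**Definition 1 (Regions).** The stability region of $K$ and the stabilizability region of (1) are

$$\mathcal S(K)=\{p\in\Delta_k\mid\rho(\mathcal L_{p,K})<1\},\qquad \mathcal R=\bigcup_K\mathcal S(K).$$

### B. Distributionally robust stabilizability

Let $\mathcal A_r(\hat p)=\{\mu\in\Delta_k\mid\|\mu-\hat p\|_1\le r\}$.

**Definition 2 (LDRS [1]).** System (1) is $\mathcal A$-LDRS if $\mathcal A\subseteq\mathcal S(K)$ for some $K$. It is *linearly robustly stabilizable* (LRS) if it is $\Delta_k$-LDRS.

**Remark 1.** In this definition the distribution is unknown but constant in time. The design conditions of [1] also require a common Lyapunov matrix, which is a stronger property (Section V-B).

## III. Geometry of the stabilizability region

**Theorem 1 (Universality).** *Let $k\ge2$ and $\mathcal U\subseteq\Delta_k$. There is a system (1) with $k$ modes, real matrices and some finite $n_x,n_u$ such that $\mathcal R=\mathcal U$ if and only if $\mathcal U$ is semialgebraic and open relative to $\Delta_k$.*

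We use two classical results.

- **Finiteness theorem** [17, Thm. 2.7.2]. Every closed semialgebraic set is a finite union of sets $\{f_1\ge0,\dots,f_s\ge0\}$ with polynomial $f_j$.
- **Pólya's theorem** [18, Sec. 2.24]. If a homogeneous polynomial $g$ is strictly positive on $\Delta_k$, then $(\sum_ip_i)^m g$ has nonnegative coefficients for large $m$.

The idea of the proof is as follows. The least input energy needed to stabilize $x_{t+1}=ax_t+u_t$ from $x_0=1$ has the well-known infimum $(a^2-1)^+$. Optimal control therefore computes positive parts. We use two such stages in series to compute $(f_j^+)^2$, and close a loop that is stabilizable exactly when $\sum_j(f_j^+)^2<\sum_jf_j^2$.

### A. Networks with polynomial weights

A *weight* is a function on $\Delta_k$ given by a polynomial with nonnegative coefficients. Since $\sum_ip_i=1$, this polynomial can be taken homogeneous of any sufficiently large degree. Products of weights are weights, and so is $1-p_i$. By Pólya's theorem, so is every polynomial that is strictly positive on $\Delta_k$.

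A *network* is a finite directed graph, with loops allowed, in which each edge $e$ carries a weight $\omega_e$ and a linear form $\ell_e(x,u)$ in two scalars. It is *admissible* if, for every node and every vertex $\mathbf e_i$ of $\Delta_k$, at most one incoming edge has $\omega_e(\mathbf e_i)\ne0$. For fixed $p$ and a vector $v\ge0$ indexed by the nodes, define

$$F_a(v)=\min_{\kappa\in\mathbb R}\ \sum_{e:\,a\to a'}\omega_e(p)\,\ell_e(1,\kappa)^2\,v_{a'} .$$

The next lemma realizes weights by blocks of i.i.d. symbols. Mossel and Peres [19] combine this device with Pólya's theorem to simulate coins.

**Lemma 1 (Realization).** *For every admissible network there is a system (1) with $k$ modes such that, for all $p\in\Delta_k$:*

*(i) if $F(v)<v$ for some $v>0$, then $p\in\mathcal R$;*

*(ii) if $F(v)\ge v$ for some nonzero $v\ge0$, then $p\notin\mathcal R$.*

*Proof.* Choose $d\ge2$, at least the number of edges, such that every weight has the form $\omega_e=\sum_{|\alpha|=d}c_{e\alpha}p^\alpha$ with $c_{e\alpha}\ge0$. A word of $d$ modes has *type* $\alpha$ if mode $i$ occurs in it $\alpha_i$ times.

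Fix a node $a$. To each pair $(e,\alpha)$ with $e$ entering $a$ and $c_{e\alpha}>0$, assign a separate word of type $\alpha$. There are enough words. If $\alpha=d\mathbf e_i$, then $c_{e\alpha}=\omega_e(\mathbf e_i)$, so at most one word is needed. Every other type has at least $d$ words.

The system has an input $u^a$ for each node, and a state $z^{a,\sigma}$ for each node and each word $\sigma$ of length less than $d$. Write $x^a$ for the state of the empty word. For a word $\sigma$ of length $d$ assigned to $(e,\alpha)$, where $e:a'\to a$, use the abbreviation

$$z^{a,\sigma}_t=\sqrt{c_{e\alpha}}\;\ell_e(x^{a'}_t,u^{a'}_t).$$

For unassigned words of length $d$, put $z_t^{a,\sigma}=0$. The dynamics are

$$z^{a,\sigma}_{t+1}=z_t^{a,\sigma w_t},\qquad |\sigma|<d,$$

where $\sigma w_t$ denotes concatenation. They have the form (1), and they give $x^a_{t+d}=z_t^{a,w_{t+d-1}\cdots w_t}$. The word in this expression is independent of the state and input at time $t$. Thus $V_t=\mathbb E\sum_av_a(x_t^a)^2$ satisfies

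$$V_{t+d}=\mathbb E\sum_a\sum_{e:\,a\to a'}\omega_e(p)\,\ell_e(x_t^a,u_t^a)^2\,v_{a'}.\tag{2}$$

For (i), take $u^a=\kappa_ax^a$, where $\kappa_a$ attains $F_a(v)$. Then $V_{t+d}\le\lambda V_t$ for some $\lambda<1$, so $\mathbb E(x_t^a)^2\to0$ for every node. For $t\ge d$, every other state is a bounded multiple of a node state from the preceding $d$ steps. The closed loop is therefore MSS.

For (ii), the right-hand side of (2) is at least $\mathbb E\sum_aF_a(v)(x_t^a)^2\ge V_t$, whatever the input. Starting with $V_0>0$ rules out MSS. ∎

### B. Proof of Theorem 1

*Necessity.* Each $\mathcal S(K)$ is relatively open, hence so is $\mathcal R$. Moreover, $\mathcal R$ is a projection of the semialgebraic set $\{(p,K,X)\mid p\in\Delta_k,\ X\succ0,\ \mathcal L_{p,K}(X)\prec X\}$. It is therefore semialgebraic by the Tarski–Seidenberg theorem.

*Sufficiency.* Suppose first that the complement of $\mathcal U$ is

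$$\mathcal C=\{p\in\Delta_k\mid f_1(p)\ge0,\dots,f_s(p)\ge0\}.$$

Scale the polynomials so that $|f_j|<1$ on $\Delta_k$, and put $\gamma_j=\prod_{i=1}^k(1-p_i)$ for $1\le j\le s$. To treat the vertices of the simplex, let $I=\{i\mid\mathbf e_i\notin\mathcal C\}$ and add the pair

$$f_0=M\prod_{i\in I}(1-p_i)-1,\qquad \gamma_0=\prod_{i\notin I}(1-p_i).$$

The product in $f_0$ is positive on the compact set $\mathcal C$, so we can choose $M>0$ with $f_0\ge0$ on $\mathcal C$.

For $0\le j\le s$, both $\gamma_j$ and $1+f_j$ are weights, and their product vanishes at every vertex. Furthermore,

$$p\in\mathcal C\iff\gamma_j(p)f_j^-(p)=0\ \text{ for }j=0,\dots,s.\tag{3}$$

The forward implication is clear. If $p\notin\mathcal C$ is not a vertex, some $j\ge1$ has $f_j(p)<0<\gamma_j(p)$. If $p\notin\mathcal C$ is a vertex, then $\gamma_0(p)=f_0^-(p)=1$.

Choose $\delta>0$ such that $\omega=1-\delta\sum_{j=0}^s\gamma_j^3f_j^2$ is strictly positive on $\Delta_k$. Build a network with a hub $h$, nodes $a_j,b_j$ for $0\le j\le s$, and the following edges.

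| Edge | Weight | Form |
|---|---|---|
| $h\to h$ | $\omega$ | $x$ |
| $h\to a_j$ | $\delta\gamma_j$ | $x$ |
| $a_j\to a_j$ and $b_j\to b_j$ | $1+f_j$ | $x+u$ |
| $a_j\to b_j$ and $b_j\to h$ | $\gamma_j(1+f_j)$ | $u$ |

It is admissible because $\gamma_j(1+f_j)$ vanishes at the vertices.

For $g\ge-1$ and $z,c\ge0$, define

$$\phi_g(z,c)=(1+g)\min_\kappa\big[(1+\kappa)^2z+\kappa^2c\big]=(1+g)\frac{zc}{z+c},$$

with $\phi_g(0,0)=0$. Direct substitution shows that

$$\phi_g(z,c)=z\ \text{ if }z=g^+c,\qquad \phi_g(z,c)<z\ \text{ if }z>g^+c.\tag{4}$$

For our network,

$$F_{b_j}(v)=\phi_{f_j}(v_{b_j},\gamma_jv_h),\qquad F_{a_j}(v)=\phi_{f_j}(v_{a_j},\gamma_jv_{b_j}),\qquad F_h(v)=\omega v_h+\delta\sum_j\gamma_jv_{a_j}.$$

Given $p$ and $\epsilon\ge0$, take

$$v_h=1,\qquad v_{b_j}=\gamma_jf_j^++\epsilon,\qquad v_{a_j}=\gamma_jf_j^+v_{b_j}+\epsilon.$$

For $\epsilon=0$, (4) gives $F_a(v)=v_a$ at all nodes other than the hub, while

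$$F_h(v)=1-\delta\sum_j\gamma_j^3(f_j^-)^2.$$

If $p\in\mathcal C$, then $F(v)=v$ by (3). If $p\notin\mathcal C$, then $F_h(v)<1$. This remains true for small $\epsilon>0$, and (4) then makes all the other inequalities strict, so $F(v)<v$ with $v>0$. Lemma 1 gives $\mathcal R=\Delta_k\setminus\mathcal C$.

In general, $\Delta_k\setminus\mathcal U$ is a finite union of such sets $\mathcal C$, by the finiteness theorem. Take the disjoint union of their networks. If $p$ lies in one of the sets, extend the corresponding vector $v$ by zero and apply Lemma 1(ii). Otherwise, concatenate the positive vectors and apply Lemma 1(i). ∎

**Remark 2.** The proof of Lemma 1(ii) only needs $u_t$ to be independent of the present and future modes. For $p\notin\mathcal U$, the constructed system thus cannot be stabilized by nonlinear or dynamic controllers with this property either.

## IV. Complexity of distributionally robust design

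**Theorem 2 (Complexity of LDRS).** *Fix a rational $r\in(0,2]$. Given rational $(A_i,B_i)_{i=1}^k$ and $\hat p\in\Delta_k$, with $k$ and the dimensions part of the input, deciding whether (1) is $\mathcal A_r(\hat p)$-LDRS is $\exists\forall\mathbb R$-complete. The problem remains hard on instances with $n_u=1$, $\hat p>0$ and $\mathcal R=\Delta_k$.*

The case $r=2$ is LRS. We reduce from the following result of Schaefer and Štefankovič [11, Cor. 1.3 and Sec. 2.3]. There is a constant $d$, which we take to be even, such that it is $\exists\forall\mathbb R$-hard to decide

$$\exists\xi\in[0,1]^{n_\xi}\ \ \forall y\in[0,1]^{n_y}:\quad f(\xi,y)>0\tag{5}$$

for integer polynomials $f$ of degree at most $d$.

Call $\xi$ a *witness* if $f(\xi,y)>0$ for all $y\in[0,1]^{n_y}$. By compactness, the witnesses form an open set. Hence (5) is true if and only if there is a witness in $(0,1)^{n_\xi}$.

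We first express (5) by a list of stability requirements on a gain, and then merge the list into one system.

### A. Encoding by stability tests

A *literal* is a variable or one minus a variable. A *test* is a finite list of triples $(m_e,G_e,h_e)$, where $G_e\in\mathbb Q^{n\times n}$, $h_e\in\mathbb Q^n$, and $m_e(y)$ is a possibly empty product of at most $d$ literals in $y$. A row vector $\kappa$ of length $n$ *passes* the test if

$$\mathcal T_{y,\kappa}(X)=\sum_em_e(y)\,(G_e+h_e\kappa)X(G_e+h_e\kappa)^\top$$

has spectral radius less than one on $\mathbb S^n$ for all $y\in[0,1]^{n_y}$.

**Lemma 2 (Encoding).** *From $f$ one can compute in polynomial time a list of tests such that:*

*(i) each single test is passed by some $\kappa\in[0,1]^n$;*

*(ii) the vectors passing all tests lie in $(0,1)^n$, and their first $n_\xi$ entries range exactly over the witnesses in $(0,1)^{n_\xi}$.*

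*Proof.* **Step 1: removing signs.** We use a rewriting due to Chonev [14]; see also [15]. Let $\Gamma$ be one plus the sum of the absolute values of the coefficients of $f$. Apply

$$-t_1\cdots t_q=-1+\sum_{i=1}^qt_1\cdots t_{i-1}(1-t_i)$$

to each monomial of $-f$ with a negative coefficient. Add $\Gamma$, divide by $\Gamma$, and multiply by $\xi_1+(1-\xi_1)$. This gives

$$1-f(\xi,y)/\Gamma=\sum_jc_j\,\ell_{j1}(\xi)\cdots\ell_{jq_j}(\xi)\,m_j(y).\tag{6}$$

Here $c_j\in(0,1]$, the $\ell_{jq}$ are literals, $1\le q_j\le d+1$, and $m_j$ is a product of at most $d$ literals.

**Step 2: conditions on the gain.** Name the entries of $\kappa$ as follows: first $\xi_1,\dots,\xi_{n_\xi}$, then $z_{j1},\dots,z_{jq_j},s_j,s_j'$ for each $j$, and finally $\eta$. Consider the conditions

$$0<\kappa_i<1\ \ (1\le i\le n),\qquad z_{j1}>c_j\ell_{j1}(\xi),\tag{7a}$$

$$z_{jq}>z_{j,q-1}\,\ell_{jq}(\xi)\ \ (2\le q\le q_j),\qquad z_{jq_j}<2s_js_j',\tag{7b}$$

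$$\eta^2+\sum_jm_j(y)\,(s_j^2+s_j'^2)<1\quad\text{for all }y\in[0,1]^{n_y}.\tag{7c}$$

They imply $s_j^2+s_j'^2>c_j\prod_q\ell_{jq}(\xi)$, so $\xi$ is a witness by (6).

Conversely, let $\xi\in(0,1)^{n_\xi}$ be a witness. The maximum of (6) over $y$ is less than one, and all partial products $c_j\ell_{j1}\cdots\ell_{jq}$ lie in $(0,1)$. Choose the $z_{jq}$ successively just above their lower bounds, $s_j=s_j'$ just above $\sqrt{z_{jq_j}/2}$, and $\eta>0$ small. Then (7) holds.

**Step 3: tests for (7a) and (7b).** Let $a_0,\dots,a_{q-1}$ be rational affine functions of $\kappa$ with independent linear parts. Write $(a_0,\dots,a_{q-1})=\bar a+\kappa V$, and let $W$ be a rational left inverse of $V$. With $J$ the $q\times q$ upper shift matrix, put

$$G=V(J-\mathbf e_q\bar a)W,\qquad h=-V\mathbf e_q.$$

The matrix $G+h\kappa=V[(J-\mathbf e_q\bar a)W-\mathbf e_q\kappa]$ has the same nonzero eigenvalues as the companion matrix $J-\mathbf e_q(\bar a+\kappa V)$. Thus $\kappa$ passes the test with the single triple $(1,G,h)$ exactly when $\lambda^q+a_{q-1}\lambda^{q-1}+\dots+a_0$ is Schur stable.

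For $q=1$ this means $|a_0|<1$. The choices $a_0=2\kappa_i-1$ enforce $\kappa\in(0,1)^n$. On the unit cube, $a_0=z_{j1}-c_j\ell_{j1}-1$ then gives the rest of (7a).

For (7b) we use cubics, whose stability conditions also serve as gadgets in [7], [10]. By the Schur–Cohn criterion [20, Sec. 5.1], a real monic cubic is Schur stable if and only if

$$|a_0+a_2|<1+a_1,\qquad|a_1-a_0a_2|<1-a_0^2.$$

Take $(a_0,a_1,a_2)=(\alpha,1+\zeta,\alpha+\beta)$ with $|\alpha|,|\beta|,|\zeta|\le1/3$. The first inequality always holds. Since $a_1-a_0a_2=1-\alpha^2+\zeta-\alpha\beta>0$, the second is equivalent to $\zeta<\alpha\beta$. On the unit cube, the inequalities (7b) are therefore obtained from

$$(\alpha,\beta,\zeta)=\Big(-\frac{z_{j,q-1}}3,\ \frac{\ell_{jq}}3,\ -\frac{z_{jq}}9\Big),\qquad(\alpha,\beta,\zeta)=\Big(\frac{s_j}3,\ \frac{s_j'}3,\ \frac{z_{jq_j}}{18}\Big).$$

Each choice involves three distinct entries of $\kappa$, so the linear parts are independent.

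**Step 4: a test for (7c).** Index the unit vectors by the names of the entries. Take the triple $(1,0,\mathbf e_\eta)$, together with $(m_j,\mathbf e_s\mathbf e_\eta^\top,0)$ for all $j$ and $s\in\{s_j,s_j'\}$. Then

$$\mathcal T_{y,\kappa}(X)=(\kappa X\kappa^\top)\,\mathbf e_\eta\mathbf e_\eta^\top+X_{\eta\eta}\sum_jm_j(y)\big(\mathbf e_{s_j}\mathbf e_{s_j}^\top+\mathbf e_{s_j'}\mathbf e_{s_j'}^\top\big).$$

This map factors through $X\mapsto(X_{\eta\eta},\kappa X\kappa^\top)$. Its nonzero eigenvalues are those of

$$\begin{bmatrix}0&1\\ \sigma&\eta^2\end{bmatrix},\qquad\sigma=\sum_jm_j(y)(s_j^2+s_j'^2).$$

This nonnegative matrix has spectral radius less than one exactly when $\sigma+\eta^2<1$.

Passing all tests is thus equivalent to (7), which proves (ii). For (i), each single inequality in (7a) and (7b) has a solution in the unit cube, and $\kappa=0$ satisfies (7c). ∎

### B. Merging the tests into one system

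We will let the distribution select a test. Two difficulties arise: a distribution may select several tests at once, and the gain may exploit the auxiliary states of the construction. The following lemma resolves the first.

**Lemma 3 (Dominant term).** *Let $T_1,\dots,T_C$ be linear maps on an $N$-dimensional Euclidean space, with operator norms at most $M$, where $M\ge1$. Let $2^D\ge(4M)^N$. If $\nu_c$ is a largest entry of $\nu\in\Delta_C$ and $\rho(T_c)<1$, then $\rho(\sum_i\nu_i^DT_i)<1$.*

*Proof.* See the Appendix. ∎

**Proposition 1 (Merging).** *Fix a rational $r\in(0,2]$. From a list of tests one can compute in polynomial time a rational single-input system (1) and a rational distribution $\hat p>0$ such that:*

*(i) if $\mathcal A_r(\hat p)\subseteq\mathcal S(K)$, then the first $n$ entries of $K$ pass every test;*

*(ii) for each $p\in\Delta_k$ there is a test such that $p\in\mathcal S([\kappa\ \ 0])$ for all $\kappa\in[0,1]^n$ passing that test.*

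*Proof.* Number the tests $c=1,\dots,C$, with operators $\mathcal T^c_{y,\kappa}$. Number all their triples $e=1,\dots,E$, and let $c(e)$ be the test containing triple $e$. The integer

$$M=\Big\lceil1+2\sum_e\big(\|G_e\|_F^2+n\|h_e\|^2\big)\Big\rceil$$

bounds $\|\mathcal T^c_{y,\kappa}\|$ whenever $y$ and $\kappa$ lie in their unit cubes. Put $N=n(n+1)/2$. Let $D$ and $Z$ be the least even integers with

$$2^D\ge(4M)^N,\qquad Z\ge\max\{E,\ 2(n_yd+D)/r\},$$

and set $L=2+Z+n_yd+D$. The numbers $D$, $Z$ and $L$ are polynomially bounded.

**Modes and patterns.** The modes are a start symbol $\mathsf s$, a marker $\mathsf m$, a filler $\mathsf o$, two symbols $\mathsf y_l,\bar{\mathsf y}_l$ for each variable $y_l$, and a symbol $\mathsf t_c$ for each test. The *pattern* of triple $e$ is the sequence $I_{e,1},\dots,I_{e,L}$ of sets of modes consisting, in order, of:

1. the set $\{\mathsf s\}$;
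2. $Z+1$ singletons, of which the $e$-th is $\{\mathsf m\}$ and the others are $\{\mathsf o\}$;
3. for each $l$, a block of $d$ sets, with one $\{\mathsf y_l\}$ for each factor $y_l$ of $m_e$, one $\{\bar{\mathsf y}_l\}$ for each factor $1-y_l$, and $\{\mathsf y_l,\bar{\mathsf y}_l\}$ in the remaining places;
4. $D$ copies of $\{\mathsf t_{c(e)}\}$.

A word of length $L$ *matches* the pattern if its $j$-th letter lies in $I_{e,j}$ for all $j$. Because of the marker, a word matches at most one pattern.

Partition the modes into the groups $\{\mathsf s\}$, $\{\mathsf m\}$, $\{\mathsf o\}$, the pairs $\{\mathsf y_l,\bar{\mathsf y}_l\}$, and $\{\mathsf t_1,\dots,\mathsf t_C\}$. Group $g$ occupies $L_g$ places in every pattern, where $L_g$ is $1,1,Z,d,D$, respectively.

Describe a distribution $p$ by its group masses $P_g$ and by the conditional probabilities $y_l$ of $\mathsf y_l$ and $\nu_c$ of $\mathsf t_c$ within their groups. In a group of mass zero, choose any conditional distribution. A random word matches pattern $e$ with probability

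$$m_e(y)\,\nu_{c(e)}^D\prod_gP_g^{L_g}.\tag{8}$$

Define $\tau>0$ by $\tau^2=L^L/\prod_gL_g^{L_g}$. Since $L$ is even and each $L_g$ is even or one, $\tau$ is rational, with $O(L\log L)$ bits. The weighted AM–GM inequality gives

$$\theta:=\tau^2\prod_gP_g^{L_g}\le1,$$

with equality on $\mathcal F=\{p\mid P_g=L_g/L\text{ for all }g\}$. Every pair $(y,\nu)\in[0,1]^{n_y}\times\Delta_C$ occurs in $\mathcal F$.

Let $\hat p\in\mathcal F$ be uniform within each group. Points of $\mathcal F$ differ only on groups of total mass $(n_yd+D)/L\le r/2$. Hence $\mathcal F\subseteq\mathcal A_r(\hat p)$.

**Dynamics.** The state consists of a main block $v\in\mathbb R^n$, listed first, and registers $v^{e,j}\in\mathbb R^n$ for $1\le e\le E$ and $1\le j<L$. With the abbreviation $v_t^{e,0}=\tau(G_ev_t+h_eu_t)$, put

$$v_{t+1}^{e,j}=\mathbf 1[w_t\in I_{e,j}]\,v_t^{e,j-1},\qquad v_{t+1}=\sum_e\mathbf 1[w_t\in I_{e,L}]\,v_t^{e,L-1}.$$

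This is a single-input system (1) of polynomial size. If $w_t\cdots w_{t+L-1}$ matches pattern $e$, then $v_{t+L}=v_t^{e,0}$. If it matches no pattern, then $v_{t+L}=0$. By (8), $X_t=\mathbb E\,v_tv_t^\top$ satisfies

$$X_{t+L}=\theta\sum_e\nu_{c(e)}^Dm_e(y)\,\mathbb E\big[(G_ev_t+h_eu_t)(G_ev_t+h_eu_t)^\top\big].\tag{9}$$

The start symbol separates the main block from the registers:

$$v_{t+L}\ne0\quad\Longrightarrow\quad v^{e,j}_{t+L}=0\ \text{ for all }e\text{ and }1\le j<L.\tag{10}$$

Indeed, $v_{t+L}\ne0$ requires a match, so none of $w_{t+1},\dots,w_{t+L-1}$ equals $\mathsf s$. But $v_{t+L}^{e,j}\ne0$ requires $w_{t+L-j}=\mathsf s$.

**Proof of (i).** Write $K=[\kappa\ \ K']$, and start with zero registers and arbitrary $v_0$. By (10), at each multiple $t$ of $L$ either $v_t=0$ or $u_t=\kappa v_t$. In both cases,

$$(G_ev_t+h_eu_t)(G_ev_t+h_eu_t)^\top\succeq(G_e+h_e\kappa)\,v_tv_t^\top(G_e+h_e\kappa)^\top.$$

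Given a test $c$ and a point $y$, choose $p\in\mathcal F$ with this $y$ and with $\nu=\mathbf e_c$. Then (9) gives $X_{t+L}\succeq\mathcal T^c_{y,\kappa}(X_t)$ at these times. The map $\mathcal T^c_{y,\kappa}$ preserves the semidefinite order and $p\in\mathcal S(K)$, so

$$0\preceq(\mathcal T^c_{y,\kappa})^j(v_0v_0^\top)\preceq X_{jL}\to0.$$

As $v_0$ is arbitrary, $\rho(\mathcal T^c_{y,\kappa})<1$.

**Proof of (ii).** Given $p$, choose a test $c$ for which $\nu_c$ is largest, and let $\kappa\in[0,1]^n$ pass it. With $K=[\kappa\ \ 0]$, equation (9) reads

$$X_{t+L}=\theta\sum_i\nu_i^D\,\mathcal T^i_{y,\kappa}(X_t).$$

Lemma 3 and $\theta\le1$ give $X_t\to0$ from every initial state. For $t\ge L$, each register is a uniformly bounded linear image of one of the preceding $L$ values of $v$. The closed loop is therefore MSS. ∎

### C. Proof of Theorem 2 and consequences

*Membership.* The map $\mathcal L_{\mu,K}$ preserves the positive semidefinite cone, so its spectral radius is an eigenvalue with an eigenvector in that cone [21, Ch. 1, Thm. 3.2]. Thus (1) is $\mathcal A_r(\hat p)$-LDRS if and only if there is a $K$ for which no $(\mu,\sigma,\lambda,Y)$, with $Y\in\mathbb R^{n_x\times n_x}$, satisfies

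$$\begin{gathered}\mu\in\Delta_k,\qquad-\sigma\le\mu-\hat p\le\sigma,\qquad\textstyle\sum_i\sigma_i\le r,\\ \lambda\ge1,\qquad\|Y\|_F^2=1,\qquad\mathcal L_{\mu,K}(YY^\top)=\lambda YY^\top.\end{gathered}$$

This is an $\exists\forall$ sentence of polynomial length.

*Hardness.* Apply Lemma 2 and Proposition 1 to (5). If (5) is true, some $\kappa\in(0,1)^n$ passes every test. Proposition 1(ii) then gives $\mathcal S([\kappa\ \ 0])=\Delta_k$, so the system is even LRS. If (5) is false, no vector passes every test, and by Proposition 1(i) the system is not $\mathcal A_r(\hat p)$-LDRS. In either case, Lemma 2(i) and Proposition 1(ii) give $\mathcal R=\Delta_k$. ∎

**Corollary 1 (No exact matrix inequality).** *The problem of Theorem 2 is $\Sigma_2^p$-hard. Unless $\exists\forall\mathbb R=\exists\mathbb R$, no polynomial-time algorithm converts its instances into rational systems of linear or bilinear matrix inequalities that are feasible exactly for the LDRS instances.*

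*Proof.* Boolean variables can be encoded by the equation $t^2=t$, so $\Sigma_2^p\subseteq\exists\forall\mathbb R$. Feasibility of such matrix inequalities, strict or not, is in $\exists\mathbb R$, as one sees by introducing Cholesky factors. ∎

For a single distribution the stabilizing gains form a connected set, being a continuous image of the solution set of an LMI. Lee [22] gives a segment of deterministic plants whose robust gains have the homotopy type of a circle. For jump systems, every bounded open semialgebraic shape appears in projection.

**Corollary 2 (Robust gains).** *For every open semialgebraic $\mathcal O\subseteq(0,1)^{n_\xi}$ there is a real single-input system (1) such that the first $n_\xi$ entries of the gains with $\mathcal S(K)=\Delta_k$ range exactly over $\mathcal O$.*

*Proof.* By the finiteness theorem, write $[0,1]^{n_\xi}\setminus\mathcal O=\bigcup_l\{g_{l1}\ge0,\dots,g_{ls}\ge0\}$, with $|g_{lj}|\le1$ on the cube. The witnesses of

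$$f(\xi,y)=\prod_l\sum_{j=1}^s\big(g_{lj}(\xi)-y_j\big)^2$$

in the cube are exactly the points of $\mathcal O$. Apply Lemma 2 and Proposition 1 with an even $d\ge\max\{2,\deg f\}$. Their constructions work with real coefficients and any such $d$, since rationality and the fixed degree were needed only for the running time. ∎

## V. Examples

### A. A region that no closed loop can have

For $k=3$, let

$$\mathcal U=\{p\in\Delta_3\mid p_1<\tfrac14\ \text{ or }\ p_2<\tfrac14\}.$$

Section III-B realizes $\mathcal U$ as a stabilizability region by a network with seven nodes, using $f_1=p_1-\frac14$, $f_2=p_2-\frac14$ and $M=32$.

However, $\mathcal U$ is not the stability region of any closed loop, of any dimension. By the Schur–Cohn criterion, such a region has the form $\{p\in\Delta_3\mid g_1>0,\dots,g_s>0\}$ with polynomial $g_j$. The product of the $g_j$ would vanish on the boundary segment $\{p_1=\frac14,\ p_2\ge\frac14\}$, and hence on the whole line containing it. That line contains $(\frac14,0,\frac34)\in\mathcal U$, a contradiction.

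### B. Robust stability without a common Lyapunov matrix

Let $A_1=a\,\mathbf e_1\mathbf e_2^\top$, $A_2=a\,\mathbf e_2\mathbf e_1^\top$ and $B_1=B_2=0$, with $1<a^2<2$. Then $\rho(\mathcal L_{p,K})=a^2\sqrt{p_1p_2}<1$ on $\Delta_2$, so the system is LRS. A common Lyapunov matrix would make $A_1$ and $A_2$ contractions in one norm, contradicting $\rho(A_1A_2)=a^2>1$.

Proposition 1 exploits the same effect. A constant distribution can give a word with several distinct letters only a limited probability, whereas a common Lyapunov matrix also guards against that word being played with certainty.

## VI. Conclusion

We characterized the stabilizability regions of stochastic jump linear systems as the relatively open semialgebraic subsets of the simplex. We also showed that deciding whether one static gain stabilizes an $\ell_1$-ambiguity set is $\exists\forall\mathbb R$-complete, already for one input. Unless $\exists\forall\mathbb R=\exists\mathbb R$, some conservatism is therefore unavoidable in sufficient conditions such as the LMI of [1].

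The first result uses many inputs, and we do not know which regions occur with a single input. The second uses a growing number of modes and concerns exact decisions, for which the stability margin may be very small. The complexity under a guaranteed margin is not settled here.

## Appendix

*Proof of Lemma 3.* We use the determinant argument behind Elsner's spectral variation bound [23]. Write $\nu_c=1-\epsilon$ with $0\le\epsilon<1$, and put

$$T=\nu_c^DT_c,\qquad H=\sum_{i\ne c}\nu_i^DT_i.$$

Then $\rho(T)<1-\epsilon$. The entries $\nu_i$ with $i\ne c$ are at most $1/2$ and sum to $\epsilon$. Since $D\ge N$,

$$\|H\|\le M\,2^{N-D}\sum_{i\ne c}\nu_i^N\le M\,2^{N-D}\epsilon^N.$$

Suppose that $T+H$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge1$. Every eigenvalue of $T$ is at distance greater than $\epsilon$ from $\lambda$, so $|\det(\lambda I-T)|>\epsilon^N$.

On the other hand, $\lambda I-T-H$ is singular, so the smallest singular value of $\lambda I-T$ is at most $\|H\|$. The other singular values are at most $2M$, because $|\lambda|\le\|T+H\|\le M$. Therefore

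$$\epsilon^N<|\det(\lambda I-T)|\le(2M)^{N-1}M\,2^{N-D}\epsilon^N\le(4M)^N2^{-D}\epsilon^N\le\epsilon^N,$$

a contradiction. ∎
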